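# The sharp large-area limit for the orientation of a 3D linear molecule with one and with three controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, as $K\to\infty$, the best orientation of a rigid polar linear molecule that electric fields of $L^1$ norm at most $K$ can produce. If the initial density matrix has eigenvalues $p_1\ge p_2\ge\dots$, the lower limit of $K^2(1-\langle\cos\theta\rangle)$ is at least $\frac12\sum p_k\lambda_k$, where the $\lambda_k$ are the Dirichlet eigenvalues of the unit disk. For initial states whose energy has finite moments of all orders, including thermal states, this constant is attained by three arbitrarily small nonnegative fields, the time being free. For the same states we find the sharp constant for a single field along the orientation axis. It is strictly larger at every positive temperature.

## I. Introduction

Orienting a polar molecule, that is, concentrating its axis near a given direction, is a basic task in the control of molecular rotation (see [3] and references therein). Boscain, Caponigro, and Sigalotti [1], [2] proved that a rigid linear molecule is approximately controllable by three orthogonal, nonnegative, arbitrarily small fields. They pointed out that the orientation can therefore be brought arbitrarily close to its maximum. Their theorem does not say how much control is needed.

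We study here how far this conclusion can be made quantitative. We measure a control by its $L^1$ norm, or *area*. This quantity is invariant under the time reparametrization used in [1], and for a train of kicks it is the total kick strength. We prove a lower bound on the orientation defect which holds for controls of any amplitude and duration. We then show that, for smooth initial states, the controls admitted in [1] attain it asymptotically, constant included.

### A. The model

In the dipolar approximation and in suitable units, the wavefunction evolves in $\mathcal H=L^2(\mathbb S^2,\mathbb C)$ according to
$$
i\partial_t\psi=-\Delta\psi+(u_1(t)x_1+u_2(t)x_2+u_3(t)x_3)\psi, \tag{1}
$$
where $x=(\sin\theta\cos\varphi,\sin\theta\sin\varphi,\cos\theta)$. A *control* is a function $u\in L^1([0,T],\mathbb R^3)$, with $T$ arbitrary. Its area is $\|u\|_1=\int_0^T|u(t)|\,dt$, where $|\cdot|$ is the Euclidean norm. The propagator at time $T$ is denoted by $\Upsilon^u$.

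The initial state is a density matrix $\rho$, and the final one is $\rho^u=\Upsilon^u\rho(\Upsilon^u)^*$. The *orientation defect* is
$$
E(\rho)=\operatorname{tr}\big(\rho(1-x_3)\big)=1-\langle\cos\theta\rangle .
$$
We call $\rho$ *smooth* if $\operatorname{tr}(\rho(-\Delta)^s)<\infty$ for every $s\in\mathbb N$. Pure states with a $C^\infty$ wavefunction are smooth, and so are the thermal states $\rho_\beta=e^{\beta\Delta}/\operatorname{tr}e^{\beta\Delta}$, $0<\beta<\infty$.

### B. The main results

Let $j_{m,n}$ be the $n$-th positive zero of the Bessel function $J_m$. The Dirichlet eigenvalues $\lambda_1\le\lambda_2\le\dots$ of the unit disk $\mathbb D$ are the numbers $j_{|m|,n}^2$, with $m\in\mathbb Z$ and $n\ge1$. If $p_1\ge p_2\ge\dots$ are the eigenvalues of $\rho$, set
$$
\mathcal C_3(\rho)=\frac12\sum_{k\ge1}p_k\lambda_k\in(0,\infty].
$$

**Theorem 1.1.** *Let $\rho$ be a density matrix.*

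*(i) Every family of controls $u^K$ with $\|u^K\|_1\le K$ satisfies*
$$
\liminf_{K\to\infty}K^2E(\rho^{u^K})\ge\mathcal C_3(\rho).
$$

*(ii) If $\rho$ is smooth, then for every $\delta>0$ there are piecewise constant controls $u^K$ with values in $[0,\delta]^3$ such that $\|u^K\|_1\le K$ and $K^2E(\rho^{u^K})\to\mathcal C_3(\rho)<\infty$.*

For instance, starting from any smooth pure state, the least area needed to reach a defect $\varepsilon$ is asymptotic to $j_{0,1}/\sqrt{2\varepsilon}\approx1.70/\sqrt\varepsilon$ as $\varepsilon\to0$. For controls in $[0,\delta]^3$, part (i) also bounds the time from below by $(1-o(1))j_{0,1}/(\delta\sqrt{6\varepsilon})$. We do not claim that this bound on the time is sharp.

With one field, (1) is not controllable because of its symmetries. The next theorem measures the resulting loss of orientation. Let $Q_m$ be the projection onto the space $\mathcal H^m$ of functions of the form $f(\theta)e^{im\varphi}$, and let $R$ be the reflection $\varphi\mapsto-\varphi$. Set
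$$
\rho^{(0)}=Q_0\rho Q_0,\qquad \rho^{(m)}=Q_m(\rho+R\rho R)Q_m\quad(m\ge1).
$$
Let $p_{m,1}\ge p_{m,2}\ge\dots$ be the eigenvalues of $\rho^{(m)}$ on $\mathcal H^m$, and define
$$
\mathcal C_1(\rho)=\frac12\sum_{m\ge0}\sum_{n\ge1}p_{m,n}\,j_{m,n}^2 .
$$

**Theorem 1.2.** *For controls with $u_1=u_2=0$, both parts of Theorem 1.1 hold with $\mathcal C_1(\rho)$ in place of $\mathcal C_3(\rho)$: part (i) for every $\rho$, and part (ii) for smooth $\rho$.*

**Corollary 1.3.** *For the ground state, $\mathcal C_1=\mathcal C_3=j_{0,1}^2/2$. For every $0<\beta<\infty$, $\mathcal C_1(\rho_\beta)>\mathcal C_3(\rho_\beta)$.*

Thus the transverse fields improve the leading term at every positive temperature, although both the initial state and the objective are axially symmetric.

The construction of optimal controls meets two difficulties. First, the defect is of order $K^{-2}$. Hence the wavefunctions must be produced with error $o(1/K)$, while only an area $o(K)$ may be wasted. Second, a thermal state has infinite rank, so one control must act with this precision on a number of wavefunctions that grows with $K$.

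We spend almost all the area on one effective kick, which acts as a lens. Its aberration is a phase depending only on the energy level. This phase can be corrected with area $O(\sqrt{K\log K})$ by driving many transitions at once with random signs.

The paper is organized as follows. Section II contains the framework and a review of earlier results. Section III proves the lower bounds. Section IV constructs the optimal controls for one field, and Section V treats three fields.

## II. Framework

Fix $\delta>0$.

**Definition 2.1.** For $a\ge0$, let $\mathcal R_3(a)$ be the set of unitary operators that are strong limits of propagators $\Upsilon^u$, where $u$ is piecewise constant, takes values in $[0,\delta]^3$, and has area at most $a$. The set $\mathcal R_1(a)$ is defined in the same way with $u_1=u_2=0$.

By concatenation, $\mathcal R_i(a)\mathcal R_i(b)\subset\mathcal R_i(a+b)$. The map $W\mapsto E(W\rho W^*)$ is strongly continuous on the unitary group. Once the lower bounds are known, parts (ii) therefore reduce to
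$$
\limsup_{K\to\infty}\;K^2\inf_{W\in\mathcal R_i(K)}E(W\rho W^*)\le\mathcal C_i(\rho)<\infty,\qquad i=1,3. \tag{2}
$$

**Definition 2.2.** An operator is *axial* if it commutes with $R$ and with every $Q_m$.

The operator $x_3$ is axial, and so is $\Upsilon^u$ when $u_1=u_2=0$. For an axial unitary $W$,
$$
E(W\rho W^*)=\sum_{m\ge0}E(W\rho^{(m)}W^*). \tag{3}
$$

### A. Short review of orientation results

The states of maximal orientation in a Galerkin space were used as targets by Sugny et al. [4]. For mixed states the maximum in such a space is given by a rearrangement of eigenvalues. See [5] and the recent work of Ahmad [6], which treats thermal states and a single field. We use the same rearrangement in Section III. These results fix the highest level in advance and do not determine the area required.

Targets in a Galerkin space can be reached from the ground state by climbing the rotational ladder, as found numerically in [7] and in closed form by Hong et al. [8]. When many levels are involved, most pulses in [8] are almost complete inversions, each requiring an area of at least about $\pi$. Theorem 1.1 corresponds to an area asymptotic to $1$ per level. Focusing by a strong kick, and its improvement by trains of kicks, are due to Averbukh and Arvieu [9].

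On the mathematical side, [2] proves that transfers between finite combinations of eigenstates can be approximated with an area bounded independently of the tolerance. Boussaïd, Caponigro, and Chambrion [10] bound the population of high levels in terms of the area. Lemma 3.1 is an estimate of this kind, in which we keep the exact propagation speed. Lemma 4.1 is a form of the averaging method of [1], [11]. Small-time results with large fields can be found in [12], [13]. Dirichlet eigenvalues also give sharp constants in quantum metrology [14], for the same reason as here: the available resource limits the support of a Fourier transform.

We are not aware of a previous determination of the optimal constant for (1), even for the ground state.

### B. Notation

Let $P_\ell$ be the projection onto the spherical harmonics of degree $\ell$, which we call *level* $\ell$. Set
$$
\Pi_N=\sum_{\ell\le N}P_\ell,\qquad \Lambda=\sqrt{-\Delta+1/4}=\sum_\ell(\ell+\tfrac12)P_\ell .
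$$
Each $x_j$ couples only adjacent levels. We write
$$
X_{j,\ell}=P_\ell x_jP_{\ell-1},\qquad x_j^+=\sum_{\ell\ge1}X_{j,\ell},\qquad x_j^-=(x_j^+)^*,
$$
so that $x_j=x_j^++x_j^-$ and $\|x_j^\pm\|\le1$. We choose the signs of the spherical harmonics so that $RY_\ell^m=Y_\ell^{-m}$ and
$$
x_3Y_\ell^m=b_{\ell,m}Y_{\ell-1}^m+b_{\ell+1,m}Y_{\ell+1}^m,\qquad b_{\ell,m}=\sqrt{\frac{\ell^2-m^2}{4\ell^2-1}} . \tag{4}
$$
For $\psi\in\mathcal H$, not necessarily normalized, put
$$
E(\psi)=\langle\psi,(1-x_3)\psi\rangle=\frac12\sum_{j=1}^3\|(x_j-\delta_{j3})\psi\|^2 . \tag{5}
$$
Then $\sqrt E$ is a seminorm bounded by $\sqrt2\,\|\cdot\|$. The letter $C$ denotes constants that may change from line to line. The symbol $O(K^{-\infty})$ means $O(K^{-s})$ for every $s$.

## III. The lower bound

### A. Preliminaries

**Lemma 3.1.** *For every control $u$, every $a>0$, and all integers $L\ge N\ge0$,*
$$
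\|(I-\Pi_L)\Upsilon^u\Pi_N\|\le\exp\big(\|u\|_1\sinh a-a(L-N)\big).
$$
*Consequently, for $\kappa>1$ and $\psi\in\mathcal H$,*
$$
\lim_{K\to\infty}\ \sup_{\|u\|_1\le K}\|(I-\Pi_{\lfloor\kappa K\rfloor})\Upsilon^u\psi\|=0. \tag{6}
$$

**Proof.** We use an exponential weight, as in the Combes–Thomas method. The operator $w=\sum_\ell e^{a\min(\ell,L)}P_\ell$ is bounded and invertible, and it commutes with $\Delta$ and with rotations. The skew-adjoint part of $wx_3w^{-1}$ is
$$
\sinh a\;\Pi_L(x_3^+-x_3^-)\Pi_L .
$$
Its norm is at most $\sinh a$, because $i(x_3^+-x_3^-)=e^{i\pi\Lambda/2}x_3e^{-i\pi\Lambda/2}$. By rotation, the skew-adjoint part of $w(u\cdot x)w^{-1}$ has norm at most $|u|\sinh a$.

Gronwall's lemma gives $\|w\Upsilon^u\psi\|\le e^{\|u\|_1\sinh a}\|w\psi\|$, which implies the first claim. For (6), choose $a$ with $\sinh a<\kappa a$ and approximate $\psi$ by $\Pi_N\psi$. $\square$

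**Lemma 3.2.** *Fix $m$, $n$, and $k$, and let $L\to\infty$. The $n$-th smallest eigenvalue of $\Pi_L(1-x_3)\Pi_L$ on $\Pi_L\mathcal H^m$ is asymptotic to $j_{|m|,n}^2/(2L^2)$. Its $k$-th smallest eigenvalue on $\Pi_L\mathcal H$ is asymptotic to $\lambda_k/(2L^2)$.*

**Proof.** The space $\Pi_L\mathcal H^m$ consists of the functions $(1-x_3^2)^{|m|/2}e^{im\varphi}P(x_3)$ with $\deg P\le L-|m|$. The eigenvalues of the compression of $x_3$ to this space are therefore the zeros $\cos\theta_1>\cos\theta_2>\dots$ of the Jacobi polynomial $P^{(|m|,|m|)}_{L+1-|m|}$. For fixed $m$ and $n$, one has $L\theta_n\to j_{|m|,n}$ [15, Theorem 8.1.2]. This is the first claim.

The coefficients in (4) are nonnegative and decrease with $|m|$. Hence the largest eigenvalue of the compression of $x_3$ is nonincreasing in $|m|$. Since $j_{m,1}\to\infty$ as $m\to\infty$, a fixed finite set of values of $m$ accounts for the first $k$ eigenvalues when $L$ is large. The second claim follows. $\square$

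### B. Proof of part (i) of Theorems 1.1 and 1.2

Let $\psi_1,\dots,\psi_d$ be orthonormal and set $\phi_k=\Upsilon^{u^K}\psi_k$. Fix $\kappa>1$, and let $L=\lfloor\kappa K\rfloor$ and $L'=\lfloor\kappa^2K\rfloor$. Define $\chi=\sum\chi_\ell P_\ell$, where $\chi_\ell$ equals $1$ for $\ell\le L+1$, equals $0$ for $\ell\ge L'$, and is affine in between.

The commutators $[x_j,\chi]$ have norm $O(1/K)$ and vanish on $\Pi_L\mathcal H$. By (5) and (6),
$$
\sqrt{E(\chi\phi_k)}\le\sqrt{E(\phi_k)}+o(1/K).
$$
The vectors $\chi\phi_k$ lie in $\Pi_{L'}\mathcal H$, and their Gram matrix tends to the identity by (6). By Ky Fan's minimum principle, $\sum_kE(\chi\phi_k)$ is at least $1-o(1)$ times the sum of the $d$ smallest eigenvalues of the compression of $1-x_3$ to $\Pi_{L'}\mathcal H$. Applying Lemma 3.2 and then letting $\kappa\to1$, we obtain
$$
\liminf_{K\to\infty}K^2\sum_{k=1}^dE(\phi_k)\ge\frac12\sum_{k=1}^d\lambda_k . \tag{7}
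$$

Now take for $\psi_k$ eigenvectors of $\rho$ associated with $p_k$. For every $n$,
$$
E(\rho^{u^K})\ge\sum_{d=1}^n(p_d-p_{d+1})\sum_{k=1}^dE(\phi_k).
$$
By (7), the lower limit of $K^2E(\rho^{u^K})$ is at least $\frac12\sum_{k\le n}(p_k-p_{n+1})\lambda_k$. This quantity increases to $\mathcal C_3(\rho)$, which proves Theorem 1.1(i).

If $u_1=u_2=0$ and $\psi_k\in\mathcal H^m$ with $m\ge0$, then $\chi\phi_k\in\Pi_{L'}\mathcal H^m$. Hence (7) holds with $j_{m,k}^2$ in place of $\lambda_k$. Apply the preceding argument to each $\rho^{(m)}$, and sum using (3) and Fatou's lemma. This proves Theorem 1.2(i). $\square$

## IV. Optimal orientation with one control

### A. Preliminaries

**Lemma 4.1.** *Let $(a_\ell)_{\ell\ge1}$ be a finitely supported complex sequence and let $M=2\max_t|\sum a_\ell e^{i\ell t}|$. Then*
$$
\exp\Big(-i\sum_\ell(a_\ell X_{j,\ell}+\bar a_\ell X_{j,\ell}^*)\Big) \tag{8}
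$$
*belongs to $\mathcal R_3(M)$, and to $\mathcal R_1(M)$ if $j=3$. Moreover, $e^{-iKx_3}\in\mathcal R_1(K)$ for every $K>0$.*

**Proof.** Let $v\ge0$ be a $\pi$-periodic trigonometric polynomial, and set $v_\ell=\frac1\pi\int_0^\pi v(t)e^{2i\ell t}dt$. Take $u_j=v/(n\pi)$ on $[0,n\pi]$, with the other components equal to zero. This control has area $v_0$, and $u_j\le\delta$ for large $n$.

Since $e^{i\pi\Delta}=I$, the propagator over one period is $I-iH_v/n+O(n^{-2})$ in norm, where
$$
H_v=\frac1\pi\int_0^\pi v(t)e^{-it\Delta}x_je^{it\Delta}dt=\sum_{\ell\ge1}(v_\ell X_{j,\ell}+\bar v_\ell X_{j,\ell}^*).
$$
Hence $\Upsilon^u\to e^{-iH_v}$ as $n\to\infty$. We may replace $u$ by its averages on a fine partition. This preserves the area, and $\|\Upsilon^u-\Upsilon^{u'}\|\le\|u-u'\|_1$.

The choice $v=M+2\operatorname{Re}\sum a_\ell e^{-2i\ell t}$ gives (8). For the last claim take $j=3$ and the Fejér kernels $v_\ell=K(1-|\ell|/k)_+$. The corresponding operators $H_v$ have norm at most $K$ and converge strongly to $Kx_3$ as $k\to\infty$. Their exponentials converge strongly as well. $\square$

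Throughout this section, let $h=1/K\le1/2$, $z=x_3$, $q=1-z^2$, and $D_j=\nabla x_j\cdot\nabla$. Note that $D_jx_k=\delta_{jk}-x_jx_k$. Using $\Delta z=-2z$, we find
$$
A_h:=e^{iKz}h^2\Lambda^2e^{-iKz}=q+hS+h^2\Lambda^2,\qquad S=2i(D_3-z).
$$
The commutator $[S,q]$ is multiplication by $-4izq$.

**Lemma 4.2.** *Let $F$ be the sum of a constant and a function in $C_c^\infty(\mathbb R)$. For $f\in C^\infty(\mathbb S^2)$,*
$$
F(A_h)f=F(q)f+h\Big(F'(q)Sf+\tfrac12F''(q)[S,q]f\Big)+r_h,
$$
*where $\|(I+A_h)r_h\|\le Ch^2\|f\|_{H^5}$ and $C$ depends only on $F$.*

**Proof.** Set $f_1(t)=itSf-\frac{t^2}2[S,q]f$ and $y(t)=e^{itq}(f+hf_1(t))$. Since $S(e^{itq}f)=e^{itq}(Sf+it[S,q]f)$, we have
$$
(\partial_t-iA_h)y=-ih^2\big(S(e^{itq}f_1)+\Lambda^2y\big).
$$
The right-hand side has $H^2$ norm at most $Ch^2(1+|t|)^6\|f\|_{H^5}$. The norm $\|(I+A_h)\cdot\|$ is bounded by $C\|\cdot\|_{H^2}$ and is preserved by $e^{itA_h}$. By Duhamel's formula,
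$$
\|(I+A_h)(e^{itA_h}f-y(t))\|\le Ch^2(1+|t|)^7\|f\|_{H^5}.
$$
For $F\in C_c^\infty$, write $F(s)=\int\hat F(t)e^{its}dt$ and integrate against $\hat F$. For constant $F$ there is nothing to prove. $\square$

### B. First step: focusing by a kick and a phase

Let $(r,\varphi)$ be polar coordinates on $\mathbb D$. Fix an annulus $\mathbb A=\{r_0\le r\le1-r_0\}$ with $0<r_0<1/2$. Choose a real $\Phi\in C_c^\infty((0,1))$ such that $\Phi'=\arcsin$ near $[r_0,1-r_0]$, and set
$$
V=e^{iK\Phi(h\Lambda)},\qquad U=Ve^{-iKz}.
$$
In this step and the next, constants may depend on $r_0$ and $\Phi$.

Define the isometry $\mathcal J:L^2(\mathbb D)\to\mathcal H$ by $\mathcal Jg=\sqrt z\,g(x_1,x_2)$ for $z>0$, and $\mathcal Jg=0$ for $z\le0$.

The choice of $\Phi$ has a classical meaning. The kick gives momentum $\sin\theta$ to a molecule at rest at colatitude $\theta$. Then $V$ moves it towards the pole by the distance $\arcsin(\sin\theta)=\theta$.

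**Lemma 4.3.** *For every smooth $g$ supported in $\mathbb A$,*
$$
x_jU\mathcal Jg=ih\,U\mathcal J\partial_jg+O(h^2\|g\|_{H^5})\quad(j=1,2),\qquad (x_3-1)U\mathcal Jg=O(h^2\|g\|_{H^5}),
$$
*where the remainders are measured in $\mathcal H$.*

**Proof.** We have $[\Lambda^2,x_j]=2x_j-2D_j$ and $[\Lambda^2,x_j^\pm]=x_j^\pm(1\pm2\Lambda)$. Therefore
$$
x_j^+-x_j^-=(x_j/2-D_j)\Lambda^{-1}.
$$
By Taylor's formula, in operator norm,
$$
V^*x_j^\pm V=x_j^\pm e^{\mp i\Phi'(h\Lambda)}\Big(1-\frac{ih}2\Phi''(h\Lambda)\Big)+O(h^2).
$$
Adding the two signs, we get
$$
V^*x_jV=x_j\Big(F_1-\frac{ih}2F_2\Big)+ih\Big(D_j-\frac{x_j}2\Big)\Big(F_3-\frac{ih}2F_4\Big)+O(h^2). \tag{9}
$$
Here the $F_k$ are evaluated at $h^2\Lambda^2$, and
$$
F_1(s^2)=\cos\Phi'(s),\qquad F_2(s^2)=\Phi''(s)\cos\Phi'(s),
$$
$$
F_3(s^2)=\frac{\sin\Phi'(s)}s,\qquad F_4(s^2)=\Phi''(s)\frac{\sin\Phi'(s)}s .
$$
Each $F_k$ is a constant plus a function in $C_c^\infty((0,1))$.

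Let $f=\mathcal Jg$. Near the values taken by $q$ on the support of $f$,
$$
F_1(q)=\sqrt{1-q},\qquad F_2(q)=F_3(q)=1,\qquad F_4(q)=1/\sqrt{1-q}.
$$
Lemma 4.2 gives the following expansions. The remainders are measured in the norm $\|(I+A_h)\cdot\|$, and we omit the factor $\|g\|_{H^5}$:
$$
F_1(A_h)f=zf+ih\Big(-\frac{D_3f}z+f+\frac{qf}{2z^2}\Big)+O(h^2),
$$
$$
F_2(A_h)f=f+O(h^2),\qquad F_3(A_h)f=f+O(h^2),\qquad F_4(A_h)f=\frac fz+O(h).
$$
Next,
$$
e^{iKz}(ihD_j)e^{-iKz}=ihD_j+\delta_{j3}-x_jz .
$$
This operator is bounded from the norm $\|(I+A_h)\cdot\|$ to $\mathcal H$, uniformly in $h$, because $\|hD_j\psi\|\le\|h\Lambda\psi\|\le\|(I+h^2\Lambda^2)\psi\|$.

Conjugate (9) by $e^{-iKz}$, insert the expansions, and use $q+z^2=1$. The result is
$$
U^*x_jUf=\delta_{j3}f+ih\Big(D_j-\frac{x_j}zD_3+\frac{x_j}{2z^2}-\frac{\delta_{j3}}{2z}\Big)f+O(h^2).
$$
For $j=3$ the operator in parentheses vanishes. For $j=1,2$, the vector field $D_j-(x_j/z)D_3$ sends $x_k$ to $\delta_{jk}$ for $k=1,2$. It is thus $\partial_j$ in the coordinates $(x_1,x_2)$. Since $\partial_jz=-x_j/z$, we conclude that
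$$
\Big(\partial_j+\frac{x_j}{2z^2}\Big)(\sqrt z\,g)=\sqrt z\,\partial_jg .\qquad\square
$$

### C. Second step: the area of the phase correction

**Proposition 4.4.** *For large $K$ there is an axial $U_K\in\mathcal R_1(K+C\sqrt{K\log K})$ such that*
$$
\sqrt{2E(U_K\mathcal Jg)}\le\frac{\|\nabla g\|}K+\frac{C\|g\|_{H^5}}{K^2}
$$
*for every $m\in\mathbb Z$ and every smooth $g=G(r)e^{im\varphi}$ supported in $\mathbb A$.*

**Proof.** The operator $V$ multiplies level $\ell$ by $e^{i\omega_\ell}$, where $\omega_\ell=K\Phi(h(\ell+\frac12))$. For some $c>0$ and all large $K$, these phases vanish for $\ell\le\ell_0:=\lfloor cK\rfloor$ and for $\ell\ge K$. Set $L=\lceil2K\rceil$ and $\Omega_\ell=\sum_{k<\ell}\omega_k$.

Let $\mathcal I$ be the set of even integers in $(\ell_0,L]$, and let $\epsilon_\ell=\pm1$ be signs. We apply two operators of the form (8), with $j=3$ and coefficients supported in $\mathcal I$. The first has $a_\ell=\pi\epsilon_\ell$, and the second has $a_\ell=-\pi\epsilon_\ell e^{-i\Omega_\ell}$. We then do the same with the odd integers in $(\ell_0,L]$. Let $V'$ be the product of the four operators.

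We choose the signs by the Salem–Zygmund inequality [16, Chapter 6]: if $|c_\ell|\le1$ and the signs are independent and uniform, then
$$
\max_t\Big|\sum_{\ell=1}^L\epsilon_\ell c_\ell e^{i\ell t}\Big|\le C\sqrt{L\log L}
$$
with probability at least $9/10$, for an absolute constant $C$. Some choice of signs satisfies this bound for all four polynomials. For that choice, Lemma 4.1 gives $V'\in\mathcal R_1(C\sqrt{K\log K})$.

Suppose that $|m|\le\ell_0$. On $\mathcal H^m$, each of the four operators acts on mutually orthogonal planes $\operatorname{span}\{Y_{\ell-1}^m,Y_\ell^m\}$ by
$$
\exp\left(-ib_{\ell,m}\begin{pmatrix}0&\bar a_\ell\\a_\ell&0\end{pmatrix}\right).
$$
If $b_{\ell,m}$ were equal to $1/2$, the two operators acting on such a plane would have product $\operatorname{diag}(e^{i\Omega_\ell},e^{-i\Omega_\ell})$. Since $\Omega_{\ell+1}-\Omega_\ell=\omega_\ell$, the operator $V'$ would then coincide with $V$ on every level except $L$.

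By (4), $|b_{\ell,m}-\frac12|\le(1+m^2)/\ell^2$. Hence
$$
\|(V'-V)\psi\|\le Ch^2(1+m^2)\|\psi\|+2\|P_L\psi\|,\qquad\psi\in\mathcal H^m. \tag{10}
$$
For $|m|>\ell_0$, inequality (10) holds trivially after increasing $C$.

Take $\psi=e^{-iKz}\mathcal Jg\in\mathcal H^m$. Then $(1+m^2)\|\psi\|\le C\|g\|_{H^2}$. Choose $F\in C_c^\infty((1,\infty))$ equal to $1$ on $[4,9]$. Since $q\le1$, Lemma 4.2 gives
$$
\|P_L\psi\|\le\|F(A_h)\mathcal Jg\|\le Ch^2\|g\|_{H^5}.
$$
The claim for $U_K=V'e^{-iKz}$ now follows from (5), (10), and Lemmas 4.1 and 4.3. $\square$

### D. Third step: simultaneous control of the low levels

Let $G_N$ be the group of axial unitaries that equal the identity on $\ker\Pi_N$ and have determinant one on each $\Pi_N\mathcal H^m$, $|m|\le N$. As in [1], we distinguish the values of $|m|$ through the coefficients $b_{\ell,m}$. Here we need a polynomial bound on the area, whose exponent is unimportant. The final iteration is in the spirit of the Solovay–Kitaev algorithm.

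**Proposition 4.5.** *There is an absolute constant $C$ with the following property. For $N\ge2$, $0<\eta<1$, and $W\in G_N$, there is $W'\in G_N\cap\mathcal R_1(CN^{18}\log(N/\eta))$ such that $\|W-W'\|\le\eta$.*

**Proof.** For $1\le\ell\le N$, let $\Gamma_\ell\simeq SU(2)^\ell$ be the subgroup of $G_N$ acting only on the planes $\operatorname{span}\{Y_{\ell-1}^m,Y_\ell^m\}$, $0\le m<\ell$, and on their images by $R$. Write $b_m=b_{\ell,m}$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Set $Z_k=(-ib_m\sigma_k)_{0\le m<\ell}$. By Lemma 4.1, $e^{tZ_1}$ and $e^{tZ_2}$ belong to $\mathcal R_1(2|t|)$ for every real $t$.

By (4),
$$
b_0\le1/\sqrt3,\qquad b_\ell=0,\qquad b_m-b_{m+1}\ge\frac1{8\ell^2}\quad(0\le m<\ell). \tag{11}
$$
Let $\alpha\in\mathbb C^\ell$ with $|\alpha|:=\max_m|\alpha_m|\le\ell^{-3}$. For an integer $n\ge1$, define
$$
\gamma_k=\frac2{2n+1}\operatorname{Re}\sum_{m=0}^{\ell-1}\frac{\alpha_m}{b_m}e^{-2ikb_m},\qquad|k|\le n .
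$$
By (11), the nonzero numbers among $b_m\pm b_{m'}$ have modulus between $1/(8\ell^2)$ and $\pi/2$. Using $|\sum_{|k|\le n}e^{2iks}|\le1/|\sin s|$, we obtain
$$
\sum_k|\gamma_k|\le16\ell^3|\alpha|,\qquad\Big|b_m\sum_k\gamma_ke^{2ikb_m}-\alpha_m\Big|\le\frac{C\ell^5}n|\alpha| .
$$
Consider the product $\prod_{|k|\le n}e^{kZ_1}e^{\gamma_kZ_2}e^{-kZ_1}$, which belongs to $\mathcal R_1(Cn^2)$. Since $e^{-is\sigma_1}\sigma_2e^{is\sigma_1}=\cos(2s)\sigma_2+\sin(2s)\sigma_3$, its $m$-th component is
$$
I-i(\operatorname{Re}\alpha_m\,\sigma_2+\operatorname{Im}\alpha_m\,\sigma_3)+O\big(\ell^5|\alpha|/n+\ell^6|\alpha|^2\big).
$$
Exchanging $Z_1$ and $Z_2$ and taking $\alpha$ real produces the direction $\sigma_1$ in the same way.

Take $n$ equal to a large constant times $\ell^5$, and multiply two such products. We find an absolute constant $c>0$ such that, for every $Y\in\mathfrak{su}(2)^\ell$ with $\|Y\|\le c\ell^{-6}$, there is
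$$
B\in\Gamma_\ell\cap\mathcal R_1(C\ell^{10})\quad\text{with}\quad\|B-e^Y\|\le\|Y\|/4 .
$$
Then $e^Y=Be^{Y'}$ with $Y'\in\mathfrak{su}(2)^\ell$ and $\|Y'\|\le\|Y\|/2$. After $k$ repetitions, $e^Y$ is approximated within $2^{-k}\|Y\|$ with area $Ck\ell^{10}$.

It remains to factor $W$. Multiplying it on the left successively by elements of $\Gamma_1,\dots,\Gamma_N$, we can bring $WY_N^m$ to $Y_N^m$ for all $m$ at once. Indeed, $\Gamma_\ell$ can empty level $\ell-1$ into level $\ell$ with any prescribed phase, independently for each $|m|<\ell$. For $|m|=N$ the vector is already fixed.

The resulting operator lies in $G_{N-1}$, and $G_0$ is trivial. By induction, $W$ is a product of at most $N^2$ elements of the groups $\Gamma_\ell$. Each of them is a product of $O(N^6)$ exponentials $e^Y$ with $\|Y\|\le c\ell^{-6}$. Approximating these $O(N^8)$ factors with $k=O(\log(N/\eta))$ proves the claim. $\square$

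### E. Fourth step: proof of Theorem 1.2(ii)

Let $\rho$ be smooth. The levels $\ell\ge m+n-1$ have codimension $n-1$ in $\mathcal H^m$. The min–max principle therefore gives
$$
p_{m,n}\le(m+n-\tfrac12)^{-2s}\operatorname{tr}(\rho\Lambda^{2s})\qquad\text{for every }s\in\mathbb N. \tag{12}
$$

*Choice of the profiles.* Fix a nonzero $\zeta\in C_c^\infty((0,1))$. Let $\mathcal V_n$ be the span of the $n$ functions $\zeta(3n(r-\frac13)-k)$, $0\le k<n$. Their supports are disjoint and contained in $(\frac13,\frac23)$. Hence
$$
\|g\|_{H^s}\le C_s(m+n)^s\|g\|,\qquad g\in e^{im\varphi}\mathcal V_n. \tag{13}
$$
By min–max, $j_{m,n}\le C(m+n)$. In particular, $\mathcal C_1(\rho)<\infty$.

Fix $\eta>0$. By (12), we can choose $n_0$ such that $C_1^2\sum_{m+n>n_0}p_{m,n}(m+n)^2<\eta$, with $C_1$ as in (13). We define functions $g_{m,n}$, $m\ge0$, $n\ge1$, as follows.

- For $m+n\le n_0$, take orthonormal functions $G(r)e^{im\varphi}$ in $C_c^\infty(\mathbb D\setminus\{0\})$ that are close in $H^1$ to the normalized eigenfunctions $J_m(j_{m,n}r)e^{im\varphi}$. This is possible because $C_c^\infty(\mathbb D\setminus\{0\})$ is dense in $H_0^1(\mathbb D)$.
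- For $m+n>n_0$, take recursively a unit vector of $e^{im\varphi}\mathcal V_n$ orthogonal to $g_{m,1},\dots,g_{m,n-1}$.

The family $(g_{m,n})$ is orthonormal and supported in one annulus $\mathbb A$. If the approximations are close enough, then
$$
\sum p_{m,n}\|\nabla g_{m,n}\|^2\le2\mathcal C_1(\rho)+2\eta,\qquad\|g_{m,n}\|_{H^s}\le C_s'(m+n)^s. \tag{14}
$$
None of these choices depends on $K$.

*Preparation.* Let $N=\lfloor K^{1/20}\rfloor$, $M=\lfloor\sqrt N\rfloor$, and $\tilde\rho=\Pi_M\rho\Pi_M$. The trace norm of $\rho-\tilde\rho$ is at most
$$
2\big(\operatorname{tr}\rho(I-\Pi_M)\big)^{1/2}=O(K^{-\infty}).
$$
Let $\psi_{m,n}$, $m+n\le M+1$, be orthonormal eigenvectors of $\tilde\rho^{(m)}=\Pi_M\rho^{(m)}\Pi_M$ in $\Pi_M\mathcal H^m$, ordered by decreasing eigenvalues. By min–max, these eigenvalues are at most $p_{m,n}$.

By (14), uniformly for $m+n\le M+1$ and for every $s$,
$$
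\|(I-\Pi_N)\mathcal Jg_{m,n}\|\le C_s''(M/N)^s .
$$
The left-hand side is thus $O(K^{-\infty})$. Orthonormalizing the vectors $\Pi_N\mathcal Jg_{m,n}$ for each $m$ changes them by $O(K^{-\infty})$. Some $W\in G_N$ maps the $\psi_{m,n}$ to the orthonormalized vectors; the determinants can be adjusted because $N>M$.

Proposition 4.5, with tolerance $K^{-2}$, now yields an axial $W'\in\mathcal R_1(CK^{9/10}\log K)$ such that
$$
\|W'\psi_{m,n}-\mathcal Jg_{m,n}\|\le CK^{-2},\qquad m+n\le M+1 .
$$

*Conclusion.* The operator $W_K=U_KW'$ belongs to $\mathcal R_1(K+o(K))$. By (3) and Proposition 4.4,
$$
2K^2E(W_K\rho W_K^*)\le\sum_{m,n}p_{m,n}\Big(\|\nabla g_{m,n}\|+\frac{C(m+n)^5}K\Big)^2+o(1).
$$
By (12) and (14), the upper limit of the right-hand side is at most $2\mathcal C_1(\rho)+2\eta$. Since $W_K\in\mathcal R_1((1+\eta)K)$ for large $K$, the left-hand side of (2) is at most $(1+\eta)^2(\mathcal C_1(\rho)+\eta)$. Letting $\eta\to0$ proves (2) for $i=1$. $\square$

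## V. Optimal orientation with three controls

The transverse fields are used only at the beginning, to redistribute the populations among the spaces $\mathcal H^m$.

### A. Finite rearrangements

We use the Lie algebra computation of [1] in the form given in [2, Lemma 3.2]. For each $\ell\ge1$, the operators
$$
-i(aX_{j,\ell}+\bar aX_{j,\ell}^*),\qquad a\in\mathbb C,\quad j=1,2,3,
$$
generate $\mathfrak{su}((P_{\ell-1}+P_\ell)\mathcal H)$.

Consecutive spaces $(P_{\ell-1}+P_\ell)\mathcal H$ overlap, so these operators with $\ell\le N$ generate $\mathfrak{su}(\Pi_N\mathcal H)$. By Chow's theorem, every $W_0\in SU(\Pi_N\mathcal H)$ is a finite product of their exponentials. By Lemma 4.1, the extension of $W_0$ by the identity belongs to $\mathcal R_3(a_0)$ for some finite $a_0$.

### B. Proof of Theorem 1.1(ii)

If $\rho$ is smooth, so is $W_0\rho W_0^*$. The area $a_0$ does not depend on $K$. In view of Section IV, it therefore suffices to prove
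$$
\inf_N\ \inf_{W_0\in SU(\Pi_N\mathcal H)}\mathcal C_1(W_0\rho W_0^*)\le\mathcal C_3(\rho)<\infty. \tag{15}
$$
Define the axial operator $\mathcal M$ by
$$
\mathcal MY_\ell^m=j_{|m|,\ell-|m|+1}^2\,Y_\ell^m .
$$
Its eigenvalues are the $\lambda_k$, and $\mathcal M\le C\Lambda^2$ because $j_{m,n}\le C(m+n)$. Ky Fan's principle in each $\mathcal H^m$, followed by summation by parts, gives $2\mathcal C_1(\sigma)\le\operatorname{tr}(\mathcal M\sigma)$ for every density matrix $\sigma$.

Let $p_k^N$ be the decreasing eigenvalues of $\Pi_N\rho\Pi_N$, and let $\lambda_k^N$ be the increasing eigenvalues of $\mathcal M$, both on $\Pi_N\mathcal H$. Choose $W_0\in SU(\Pi_N\mathcal H)$ mapping the first eigenbasis to the second, up to phases. Since $\mathcal M$ commutes with $\Pi_N$,
$$
\operatorname{tr}(\mathcal MW_0\rho W_0^*)=\sum_{k\le(N+1)^2}p_k^N\lambda_k^N+\operatorname{tr}\big(\mathcal M(I-\Pi_N)\rho\big).
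$$
The last term tends to zero as $N\to\infty$. By min–max, $p_k^N\le p_k$ and $\lambda_k^N\le Ck$. For fixed $k$, we have $\lambda_k^N=\lambda_k$ when $N$ is large.

Finally, $\sum kp_k<\infty$ by the argument used for (12). Thus $\mathcal C_3(\rho)<\infty$, and dominated convergence bounds the upper limit of the sum by $\sum p_k\lambda_k$. This proves (15). $\square$

### C. Proof of Corollary 1.3

The statement about the ground state follows from the definitions. Let $w_\ell$ be the eigenvalue of $\rho_\beta$ on level $\ell$; this sequence is strictly decreasing. We have $p_{0,n}=w_{n-1}$ and $p_{m,n}=2w_{m+n-1}$ for $m\ge1$. Hence $2\mathcal C_1(\rho_\beta)=\operatorname{tr}(\mathcal M\rho_\beta)$, and summation by parts gives
$$
2\mathcal C_1(\rho_\beta)-2\mathcal C_3(\rho_\beta)=\sum_{\ell\ge0}(w_\ell-w_{\ell+1})\Big(\operatorname{tr}(\mathcal M\Pi_\ell)-\sum_{k\le(\ell+1)^2}\lambda_k\Big).
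$$
Every term is nonnegative. For $\ell=1$,
$$
\operatorname{tr}(\mathcal M\Pi_1)=j_{0,1}^2+2j_{1,1}^2+j_{0,2}^2,\qquad\sum_{k\le4}\lambda_k=j_{0,1}^2+2j_{1,1}^2+j_{2,1}^2 .
$$
Since $j_{0,2}=5.520\ldots$ and $j_{2,1}=5.135\ldots$, this term is positive. $\square$
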